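# Demand aggregation in single facility location problems with unbounded unit balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many points are needed to reproduce, everywhere and within a factor $\rho$, the objective function of a location problem with $m$ existing facilities of unit weight. Distances are measured by the gauge of a fixed closed convex set $C\subset\mathbb R^n$ containing the origin, and the new points lie in the convex hull of the facilities. Let $\rho_C$ be the infimum of the factors within which this gauge can be approximated by a polyhedral one. If $\rho_C=\infty$, then $m$ points may be needed however large $\rho$ is. If $\rho>\rho_C$, the worst-case number for the Weber problem is either bounded or of order $\log m$, and we determine which. This trichotomy holds for every $\rho>1$ when the gauge is finite, or $C$ is bounded or semialgebraic, but not in general. For polyhedral gauges of the logarithmic class and $\rho=1+\varepsilon\le2$, the exact order is $\varepsilon^{-1}\log(1+\varepsilon m)$. For the minimax problem the number drops from $m$ to a constant as $\rho$ crosses $\rho_C$.

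**Key words:** Continuous location, Demand aggregation, Coresets, Convex analysis

## 1 Introduction

Location models built from real data often contain very many demand points. It is common practice to replace them by a few weighted points, usually centroids, and the resulting error has been studied at length. (See Francis, Lowe, Rayco and Tamir [9] for a survey and Plastria [16] for the role of centroids.)

An aggregation with a small relative error at every location is also known as a strong coreset. For Euclidean distances its size can be made independent of the number of demand points (see Har-Peled and Kushal [10], or Afshani and Schwiegelshohn [1]). The same is true for general norms and seminorms (see Langberg and Schulman [14]; Feldman and Langberg [7]; or Jambulapati, Lee, Liu and Sidford [13]).

Hinojosa and Puerto [11] introduced location problems in which the unit ball is any closed convex set containing the origin. A facility then has a cone of points at distance zero, and other points may be at infinite distance. Such distances need not be symmetric even up to a constant factor, so the results above do not apply. The closest work that we know is by Andoni, Burns, Li, Mahabadi and Woodruff [2]. They showed that the function $\sum_i\max\{0,x-a_i\}$ on the line has small summaries with relative error, and that this fails in the plane if the direction of the hinge may vary. What happens for a general fixed gauge does not seem to have been asked.

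We answer this question. The possible behaviours already appear in the plane. For a fixed error factor, the Weber problems with $m$ facilities and gauges

$$|x_1|,\qquad |x_1|+\max\{0,-x_2\},\qquad \sqrt{x_1^2+x_2^2}-x_2$$

require in the worst case $\Theta(1)$, $\Theta(\log m)$ and exactly $m$ points, respectively. The last two gauges have the same zero-distance region, so this region alone does not decide the matter.

Two invariants of the unit ball $C$ govern the answer. The first, $\rho_C\in[1,\infty]$, measures how well the gauge can be approximated by polyhedral gauges. For factors below $\rho_C$ the minimax problem may admit no aggregation at all. For factors above $\rho_C$, one partition into $O(\log m)$ groups serves all symmetric globalizing norms at once. For Euclidean distances, Braverman, Jiang, Krauthgamer and Wu [4] gave an upper bound $O(\log^2m)$ and a lower bound $\Omega(\log m)$ for such simultaneous aggregations. For a single new facility we attain the smaller order.

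The second invariant, $\nu_C$, counts certain facets of the asymptotic cone. Above the threshold $\rho_C$, the Weber problem needs boundedly many points exactly when $\nu_C=0$. Otherwise it needs about $\nu_C\log m/\log\rho$ points when the factor $\rho$ is large. Throughout, the gauge and the dimension are fixed, the facilities have unit weights, and aggregated points lie in their convex hull.

Section 2 defines the two invariants. Section 3 states the problem and constructs the families that cannot be aggregated. Section 4 builds aggregations and treats the Weber problem, with sharp bounds for polyhedral gauges, and the minimax problem. We end with some remarks.

## 2 Mathematical preliminaries

We work in $\mathbb R^n$ with inner product $\langle\cdot,\cdot\rangle$ and Euclidean distance $\operatorname{dist}$, and we write $t_+=\max\{t,0\}$. Let $C$ be a closed convex set containing the origin, with polar set $C^*$. Its *gauge*

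$$\varphi(x)=\inf\{\lambda>0:x\in\lambda C\}=\sup_{p\in C^*}\langle p,x\rangle$$

is sublinear and lower semicontinuous. The conical hull and the asymptotic cone of $C$ are

$$D=\{x:\varphi(x)<\infty\},\qquad Z=\{x:\varphi(x)=0\}.$$

Note that $\varphi(x+z)\le\varphi(x)$ for $z\in Z$. We write $f\asymp g$ if each side is bounded by a multiple of the other, with constants depending only on $C$. A *polyhedral gauge* has the form

$$\psi(x)=\max_{0\le v\le N}\langle p_v,x\rangle\qquad(p_0=0,\ N\ge1)\tag{1}$$

on a polyhedral cone, and equals $+\infty$ elsewhere.

We use the following standard facts.

- A lower semicontinuous convex function is continuous relative to any polyhedron on which it is finite (Rockafellar [17], Theorems 10.2 and 20.5).
- A closed convex set with interior points is the intersection of its tangent halfspaces, that is, of those that are the only supporting halfspace at some point ([17], Theorem 18.8).
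- The distance from $x$ to a cone defined by finitely many inequalities $\langle q_k,\cdot\rangle\le0$ lies between two positive multiples of $\sum_k\langle q_k,x\rangle_+$ (Hoffman [12]).

For $d\in Z$ let

$$\varphi_d(x)=\inf_{t\in\mathbb R}\varphi(x+td)=\lim_{t\to\infty}\varphi(x+td).$$

This function is sublinear with domain $D+\mathbb Rd$, but it need not be lower semicontinuous. By Corollary 13.2.1 and Theorem 7.5 in [17], its lower semicontinuous hull is

$$\bar\varphi_d(y)=\sup_{p\in C^*\cap d^\perp}\langle p,y\rangle=\lim_{\sigma\downarrow0}\varphi_d(y+\sigma e)\tag{2}$$

for any $e$ in the relative interior $\operatorname{ri}D$.

**Definition 1.** The *polyhedral index* $\rho_C$ is the infimum of the numbers $\rho\ge1$ such that $\psi\le\varphi\le\rho\psi$ for some polyhedral gauge $\psi$. It is $\infty$ if there is no such number.

The index can be bounded by looking at half-lines only.

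**Lemma 1.** *Let $D$ and $Z$ be polyhedral and let $1\le\rho<\infty$. Suppose that*

$$0<\varphi_d(y)\le\rho\,\bar\varphi_d(y)$$

*whenever $y\in D$, $d\in Z$ and $y+\mathbb R_+d$ does not meet $Z$. Then $\rho_C\le\rho$.*

*Proof.* Let $g_1,\dots,g_K$ generate the cone $Z$, and put $d_J=\sum_{k\in J}g_k$ for $J\subseteq\{1,\dots,K\}$. Take a sequence $p_1,p_2,\dots$ in $C^*$ that contains a dense subset of each set $C^*\cap d_J^\perp$. Let $\psi_r\le\varphi$ be the gauge (1) defined on $D$ by $p_1,\dots,p_r$.

Suppose that $\rho<\rho'<\rho_C$. For every $r$ there is $z_r\in D$ with $\varphi(z_r)>\rho'\psi_r(z_r)$, and we scale it so that $\operatorname{dist}(z_r,Z)=1$. Then $z_r$ is a unit vector plus $\sum_k\lambda_{rk}g_k$, with $\lambda_{rk}\ge0$. Along a subsequence the unit vectors converge, $\lambda_{rk}\to\infty$ for $k$ in some set $J$, and the other coefficients converge. Put $d=d_J$. For fixed $t_0$ the points

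$$y_r=z_r-\sum_{k\in J}(\lambda_{rk}-t_0)g_k$$

converge to a point $y$.

We can choose $t_0$ so that all $y_r$ lie in $D$. Indeed, let $\langle q,\cdot\rangle\le0$ be one of the inequalities defining $D$. If $\langle q,d\rangle<0$, it holds at all $y_r$ when $t_0$ is large. Otherwise $q$ is orthogonal to every $g_k$ with $k\in J$, and $\langle q,y_r\rangle=\langle q,z_r\rangle\le0$.

For fixed $t\ge0$ and large $r$ we have $z_r\in y_r+td+Z$. Hence $\operatorname{dist}(y_r+td,Z)\ge1$ and $\varphi(z_r)\le\varphi(y_r+td)$. It follows that $y+\mathbb R_+d$ does not meet $Z$ and, by continuity of $\varphi$ on $D$, that $\limsup\varphi(z_r)\le\varphi_d(y)$.

Every $p\in C^*\cap d^\perp$ is orthogonal to the $g_k$ with $k\in J$, so $\langle p,z_r\rangle\to\langle p,y\rangle$. By (2), $\liminf\psi_r(z_r)\ge\bar\varphi_d(y)$. Thus $\varphi_d(y)\ge\rho'\bar\varphi_d(y)$. Since $\varphi_d(y)$ is finite, this contradicts the hypothesis. $\square$

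**Lemma 2.** *The index $\rho_C$ is finite if and only if $D$ and $Z$ are polyhedral and $\operatorname{dist}(\cdot,Z)$ is bounded on $C$. In that case $\varphi\asymp\operatorname{dist}(\cdot,Z)$ on $D$. If in addition $D$ or $Z$ is a linear subspace, then $\rho_C=1$.*

*Proof.* If $\psi\le\varphi\le\rho\psi$ with $\psi$ polyhedral, both gauges have the same cones $D$ and $Z$. Hoffman's bound gives $\varphi\asymp\operatorname{dist}(\cdot,Z)$ on $D$, and the conditions follow.

Conversely, the conditions give $\varphi\ge c\operatorname{dist}(\cdot,Z)$ for some $c>0$. Let $P\subseteq C$ be a polytope that contains the origin and generates $D$. The gauge $\psi$ of $P+Z$ is polyhedral, dominates $\varphi$, and has the cones $D$ and $Z$. On $D$ it is at most a multiple of $\operatorname{dist}(\cdot,Z)$, and hence of $\varphi$. So $\rho_C<\infty$.

If $y+\mathbb R_+d$ does not meet $Z$, then $y$ lies outside the closed cone $Z+\mathbb Rd$, and $\varphi_d(y)\ge c\operatorname{dist}(y,Z+\mathbb Rd)>0$. If $D$ is a subspace, it is the domain of $\varphi_d$. If $Z$ is a subspace, then $\varphi_d=\varphi$. In both cases $\varphi_d=\bar\varphi_d$, and Lemma 1 applies with $\rho=1$. $\square$

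For finite gauges Lemma 2 is essentially known from the approximation of unbounded sets in the Hausdorff distance (see Dörfler and Löhne [5]). When zero and infinite distances are both present, intermediate values of the index occur.

*Example 1.* Norms, seminorms and polyhedral gauges have index $1$. The index is infinite for the parabolic gauge of the introduction, for a disc with the origin on its boundary, and for the distance to a circular cone in $\mathbb R^3$.

For $\lambda>1$, the gauge equal to $\max\{x_1,\lambda x_1-\sqrt{x_2x_3}\}$ on $D=\mathbb R^3_+$ has index $\lambda$. On the one hand, it lies between $x_1$ and $\lambda x_1$. On the other hand, let $\psi\le\varphi\le\rho\psi$ with $\psi$ polyhedral, and take $y=(1,0,0)$ and $d=(0,0,1)$. Then $\psi_d$ is polyhedral, hence lower semicontinuous, and $\lambda=\varphi_d(y)\le\rho\psi_d(y)\le\rho\bar\varphi_d(y)=\rho$.

**Definition 2.** Suppose that $\rho_C<\infty$, and let $L$ be the linear span of $Z$. A facet of $Z$ (a face of dimension $\dim L-1$) is *free* if it meets $\operatorname{ri}(D\cap L)$. The number of free facets is denoted by $\nu=\nu_C$.

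For a finite gauge all facets are free, so $\nu=0$ means that $Z$ is a subspace.

Let $u_1,\dots,u_\nu\in L$ be the outer unit normals of the free facets. Any other facet spans a hyperplane of $L$ that supports $D\cap L$. Therefore $Z=\{x\in D\cap L:\langle u_l,x\rangle\le0,\ l=1,\dots,\nu\}$. Let $U_0$ consist of a basis of $L^\perp$ and its negatives, and define the seminorm $\|x\|=\sum_{u\in U_0}\langle u,x\rangle_+$. Lemma 2 and Hoffman's bound give

$$\varphi(x)\asymp\chi(x):=\|x\|+\sum_{l=1}^{\nu}\langle u_l,x\rangle_+\qquad(x\in D).\tag{3}$$

## 3 Problem formulation

Let $A=(a_1,\dots,a_m)$ be a family of existing facilities. Repetitions are allowed, which covers integer weights of total $m$. Let $\gamma$ be a *symmetric norm* on $\mathbb R^m$, that is, one invariant under permutations and sign changes of the coordinates. The objective function of the model in [11] is

$$F_A^\gamma(x)=\gamma\big(\varphi(x-a_1),\dots,\varphi(x-a_m)\big),$$

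with value $+\infty$ if some distance is infinite. We write $F_A$ for the sum of the distances and $H_A$ for their maximum.

**Definition 3.** A *$\rho$-aggregation of size $s$* for the Weber problem is a function $G(x)=\sum_{j=1}^sw_j\varphi(x-b_j)$, with $b_j\in\operatorname{conv}A$ and $w_j>0$, such that

$$F_A(x)\le G(x)\le\rho F_A(x)\qquad\text{for all }x\in\mathbb R^n.\tag{4}$$

For the minimax problem it is a family $B$ of $s$ points of $\operatorname{conv}A$ with $H_B\le H_A\le\rho H_B$. We denote by $s_C(m,\rho)$ and $s_C^\infty(m,\rho)$, respectively, the least size that suffices for every family of $m$ facilities.

Both numbers are at most $m$. An error bound at every $x$ is needed if the aggregation is to remain valid when constraints or other facilities are added.

We begin with the extreme case in which nothing can be saved.

**Definition 4.** A family $A$ is *$\rho$-separated* if there are points $x_1,\dots,x_m$ such that every $b\in\operatorname{conv}A$ satisfies

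$$\rho\,\varphi(x_i-b)<\varphi(x_i-a_i)\tag{5}$$

for all indices $i$ except at most one.

For $\rho\ge1$ and $b=a_j$ the exceptional index must be $j$. The next theorem is similar in spirit to the description of approximately polyhedral sets through hidden sets by Banakh and Hetman [3].

**Theorem 1.** *If $1\le\rho<\rho_C$, then for every $m\ge2$ the linear span of $D$ contains a $\rho$-separated family of $m$ points.*

*Proof.* By Lemma 1, at least one of the three cases below occurs. In each of them we write $b=\sum_j\theta_ja_j$ as a convex combination.

*Case 1: one of the cones $K=Z$ or $K=D$ is closed and not polyhedral.* We work in the span of $K$, where $K$ has infinitely many tangent halfspaces. Take $m$ of them, with unit outer normals $q_i$ and points of tangency $d_i$. The polar cone of $K+\mathbb Rd_i$ is $\mathbb R_+q_i$. Hence $\langle q_i,z\rangle<0$ implies $z+td_i\in K$ for all large $t$.

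Choose $\delta>0$ with $\langle q_i,q_j\rangle\le1-3\delta$ for $i\ne j$, and put

$$a_i=-q_i,\qquad x_i=(\delta-1)q_i+td_i.$$

Then $\langle q_i,x_i-a_i\rangle=\delta$, so $x_i-a_i\notin K$. The points $b$ with $\theta_i\le1/2$ form a polytope on which $\langle q_i,x_i-b\rangle\le-\delta/2$. For large $t$ we have $x_i-b\in K$ at its vertices, and so on the whole polytope. Thus (5) holds unless $\theta_i>1/2$, which happens for at most one $i$.

*Case 2: $D$ is not closed, or $\varphi_d(y)=0$ for some $y\in D$ and $d\in Z$ such that $y+\mathbb R_+d$ does not meet $Z$.* In the first situation take $y\in\operatorname{cl}D\setminus D$ and $e\in\operatorname{ri}D$. In the second take $e=d$. The convex function $g(t)=\varphi(y+te)$ is finite, positive and nonincreasing on an interval $(0,\tau)$. In the first situation $g(t)\to\infty$ as $t\downarrow0$. In the second $\tau=\infty$ and $g(t)\to0$ as $t\to\infty$.

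Put $\sigma_j=(4\rho)^j$. Choosing them downwards or upwards, respectively, we find $0<\tau_1<\dots<\tau_m$ with

$$2\sigma_m\tau_m<\tau,\qquad \rho\,\sigma_m\,g(\tau_{i+1}/2)<g(2\tau_i)\quad(i<m).$$

Let $a_j=-\sigma_j(y+\tau_je)$ and $x_i=\sigma_i\tau_ie$. Then $\varphi(x_i-a_i)=\sigma_ig(2\tau_i)$ and $\varphi(x_i-b)=\sigma g(t)$, where

$$\sigma=\sum_j\theta_j\sigma_j,\qquad t=\frac1\sigma\Big(\sigma_i\tau_i+\sum_j\theta_j\sigma_j\tau_j\Big)<\tau.$$

If $\sigma\le\sigma_i/(2\rho)$, then $t\ge2\tau_i$ and (5) holds. If $\sigma\ge2\sigma_i$, then $\sum_{j>i}\theta_j\sigma_j\ge\sigma/2$, so $t\ge\tau_{i+1}/2$ and (5) holds again. The intervals $(\sigma_i/(2\rho),2\sigma_i)$ are disjoint, so $\sigma$ lies in at most one of them.

*Case 3: $\rho\bar\varphi_d(y)<\varphi_d(y)$ for some $y\in D$ and $d\in Z$.* Take $e\in\operatorname{ri}D$ and $c$ with $\bar\varphi_d(y)<c<\varphi_d(y)/\rho$. Put $g(\sigma,t)=\varphi(y+\sigma e+td)$. By (2) and convexity there is $\sigma_0>0$ with the following property: for each $\sigma\in(0,\sigma_0]$ there is $T(\sigma)\ge0$ such that $g<c$ on $[\sigma,\sigma_0]\times[T(\sigma),\infty)$. By lower semicontinuity, for each $t$ we have $g(\sigma,t)>\rho c$ when $\sigma>0$ is small.

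We can therefore choose $t_1,\sigma_1,t_2,\sigma_2,\dots$, in this order, so that $0=t_1<t_2<\cdots$, $\ \sigma_0/2\ge\sigma_1>\sigma_2>\dots>0$, and

$$g(2\sigma_i,2t_i)>\rho c,\qquad t_{i+1}\ge4T(\sigma_i/4).$$

Let $a_j=-\sigma_je-t_jd$ and $x_i=y-a_i$. Then $\varphi(x_i-a_i)>\rho c$ and $\varphi(x_i-b)=g(\sigma,t)$, where $\sigma=\sigma_i+\sum_j\theta_j\sigma_j\le\sigma_0$ and $t=t_i+\sum_j\theta_jt_j$.

If $\sum_{j<i}\theta_j\ge1/4$, then $\sigma\ge\sigma_{i-1}/4$ and $t\ge t_i$. If $\sum_{j>i}\theta_j\ge1/4$, then $\sigma\ge\sigma_i$ and $t\ge t_{i+1}/4$. In both situations $g(\sigma,t)<c$. Thus (5) holds unless $\theta_i>1/2$. $\square$

**Corollary 1.** *If $\rho_C=\infty$, then $s_C(m,\rho)=m$ for all $m$ and all $\rho\ge1$. Moreover, there is a family of $m$ facilities such that no function $G$, of whatever form, satisfies (4) for two different nonempty subfamilies.*

*Proof.* Assume $m\ge2$, and take a $\rho m$-separated family $A$ from Theorem 1. Suppose that it has a $\rho$-aggregation of size less than $m$. Then some index $i$ satisfies $\rho m\,\varphi(x_i-b_j)<\varphi(x_i-a_i)$ for all $j$.

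If $D=Z$, this gives $G(x_i)=0<F_A(x_i)$. Otherwise there is $e\in\operatorname{ri}D$ with $\varphi(e)>0$. Dividing $G(te)\le\rho F_A(te)$ by $t$ and letting $t\to\infty$ gives $\sum_jw_j\le\rho m$, and again $G(x_i)<F_A(x_i)$. Both contradict (4).

Finally, if $a_i$ belongs to a subfamily $A'$ but not to $A''$, then $F_{A'}(x_i)>\rho F_{A''}(x_i)$. $\square$

When $\rho_C=\infty$, any kind of summary must therefore distinguish $2^m-1$ cases.

## 4 Size of optimal aggregations

In the constructions of this section we assume that $\rho_C<\infty$. Unless stated otherwise, the constants in $O(\cdot)$ depend only on $C$ and $\rho$.

Let $X=\{x:F_A(x)<\infty\}$. For each of the finitely many inequalities $\langle q,\cdot\rangle\le0$ defining $D$, choose a facility that minimizes $\langle q,a\rangle$, and call it a *guard*. Every point outside $X$ is at infinite distance from some guard. Hence, if the guards are kept with positive weight, we only have to control the error on $X$.

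Given vectors $p_1,\dots,p_N$, the *list* of $p_v$ is the family $A$ sorted by increasing $\langle p_v,a\rangle$. The *depth* of a facility is its smallest position in these $N$ lists. For any $k>0$, fewer than $Nk$ facilities have depth less than $k$. The *layer* $A_j$, for $0\le j\le\log_2m$, consists of the facilities with depth in $[2^j,2^{j+1})$. Thus $|A_j|\le N2^{j+1}$.

**Lemma 3.** *Let $\psi$ be a gauge of the form (1) with domain $D$, and form the layers from its vectors $p_1,\dots,p_N$. For $x\in X$ and $t\ge0$, let $k(t)$ be the number of facilities with $\psi(x-a)>t$. The layers that contain such a facility have total size at most $4Nk(t)$. Consequently*

$$\sum_j|A_j|\max_{a\in A_j}\psi(x-a)\le4N\sum_{a\in A}\psi(x-a).\tag{6}$$

*Proof.* If $\langle p_v,x-a\rangle>t$, the same holds for all predecessors of $a$ in the list of $p_v$. So $a$ has depth at most $k(t)$. The layers with $2^j\le k(t)$ have total size at most $4Nk(t)$. Integration over $t$ gives (6). $\square$

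A list carrying a probability vector can be cut greedily into at most $2/\delta+1$ consecutive *blocks*, each of which is a single facility or has mass at most $\delta$. Given several lists cut in this way, we let each guard be a *group* by itself. Two other facilities are in the same group if they share a block in every list. This is a version of row-column aggregation (see Francis et al. [8]).

We denote by $A'$ the family obtained by moving each facility to the centroid of its group. By convexity, the vector of distances for $A'$ is dominated by an average of permutations of the vector for $A$. Hence $F^\gamma_{A'}\le F^\gamma_A$.

**Theorem 2.** *Let $\rho>\rho_C$. Every family of $m\ge2$ facilities can be partitioned into $O(\log m)$ groups so that*

$$F^\gamma_{A'}(x)\le F^\gamma_A(x)\le\rho F^\gamma_{A'}(x)$$

*for all $x\in\mathbb R^n$ and all symmetric norms $\gamma$.*

*Proof.* Take $\psi$ of the form (1) with $\psi\le\varphi\le\kappa\psi$ and $\kappa<\rho$. Choose $\delta>0$ with $1-4N^2\delta\ge\kappa/\rho$. Form groups inside each layer, using the $N$ lists restricted to that layer and the uniform probability on it.

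Fix $x\in X$ and $t\ge0$. In each layer, at most one block of the list of $p_v$ contains both a facility that satisfies $\langle p_v,x-a\rangle>t$ and one that does not. By Lemma 3, all these blocks together contain at most $4N^2\delta k(t)$ facilities. Any other facility with $\psi(x-a)>t$ keeps this property when moved to its centroid. So the count $k'(t)$ for $A'$ satisfies $k'(t)\ge(\kappa/\rho)k(t)$.

The sum of the $r$ largest $\psi$-distances is $\int_0^\infty\min\{r,k(t)\}\,dt$. Hence, for every $r$, the sum of the $r$ largest $\varphi$-distances for $A$ is at most $\rho$ times that for $A'$. By Fan's dominance theorem [6], these inequalities imply the same inequality for every symmetric norm. $\square$

### 4.1 The Weber problem

We first show what each free facet costs.

**Lemma 4.** *If $\rho_C<\infty$, $\nu\ge1$ and $\rho>1$, then*

$$s_C(m,\rho)\ge\frac{\nu}{\log\rho}\,\log\Big(1+\big(1-\rho^{-1}\big)\lfloor m/\nu\rfloor\Big).$$

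*Proof.* Choose $d_l\in\operatorname{ri}(D\cap L)$ in the relative interior of the $l$-th free facet. On $L$ the sublinear function $\varphi_{d_l}$ is finite and vanishes on the halfspace $Z+\mathbb Rd_l$. Therefore

$$\varphi_{d_l}(x)=c_l\langle u_l,x\rangle_+\qquad(x\in L),\tag{7}$$

and $c_l>0$ by (3).

Let $k=\lfloor m/\nu\rfloor$, which we may assume positive. Choose $\eta\in(0,1)$ so small that, for integers $1\le i,i'\le k$, the inequality $(1-\eta)^2i'\le\rho i$ implies $i'\le\rho i$. Put $M=\eta^{-m-1}$ and $E=M^{k+1}$. Choose $T>E$ so large that no point $b$ of Euclidean length at most $T$ satisfies $T+\langle u_l,b\rangle<E$ for two indices $l$. Place facilities at $(M^i-T)u_l$ for $1\le i\le k$ and $1\le l\le\nu$, and put the remaining ones at the origin.

Take a $\rho$-aggregation of size $s\le m$ and fix $l$. Let $\beta_j=T+\langle u_l,b_j\rangle\ge0$, and let $s_l$ be the number of $j$ with $\beta_j<E$. By the choice of $T$, $\sum_ls_l\le s$. Evaluate (4) at $(\xi-T)u_l+td_l$ and let $t\to\infty$. By (7),

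$$\sum_{i=1}^k(\xi-M^i)_+\le\sum_jw_j(\xi-\beta_j)_+\le\rho\sum_{i=1}^k(\xi-M^i)_+\qquad(\xi\le E).$$

Each interval $(M^i,M^{i+1}]$ splits into $m+1$ intervals of the form $(\eta\xi,\xi]$. One of them, say $(\eta\xi_i,\xi_i]$, contains no $\beta_j$. Put $W_i=\sum_{\beta_j<\xi_i}w_j$. The inequalities at $\xi=\xi_i$ give

$$(1-\eta)\,i\le W_i\le\rho\,i/(1-\eta).$$

The positive nondecreasing sequence $W_1,\dots,W_k$ takes at most $s_l$ values, and $W_i=W_{i'}$ implies $i'\le\rho i$. So if one run of equal values ends at $i$, the next ends no later than $\rho(i+1)$. It follows that $k\le\rho+\rho^2+\dots+\rho^{s_l}$, which gives the bound. $\square$

**Lemma 5.** *If $\rho_C<\infty$ and $\nu\ge1$, there is a constant $c$, depending only on $C$, such that for every integer $R\ge2$*

$$s_C(m,cR)\le\nu\,\frac{\log m}{\log R}+c\Big(1+\frac{\log m}{R}\Big).$$

*Proof.* Use the lists of the $N$ vectors in $U=U_0\cup\{u_1,\dots,u_\nu\}$, and put $\Sigma(x)=\sum_i\chi(x-a_i)$. Among the first $k$ facilities in the list of $u$ there is one of depth at least $k/N$. Call it $b(u,k)$. Let $\Gamma(u,R)$ consist of the points $b(u,R^j)$ with weights $w=R^j$, for $1\le R^j\le m$.

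The members of $\Gamma(u,R)$ among the first $k$ facilities of any list satisfy $R^j\le Nk$, so their total weight is at most $2Nk$. For the list of $u$ itself this weight is at least $k/R$. Integrating over level sets, we obtain

$$\sum_{\Gamma(u,R)}w\,\chi(x-b)\le2N\Sigma(x),\qquad\sum_i\langle u,x-a_i\rangle_+\le R\sum_{\Gamma(u,R)}w\,\langle u,x-b\rangle_+.\tag{8}$$

In the same way, $b_0=b(u_1,m)$ satisfies $m\chi(x-b_0)\le N\Sigma(x)$.

The families $\Gamma(u,2)$ with $u\in U_0$ have together $s_0\le N(1+\log_2m)$ members, of total weight at most $2Nm$. Let $\Gamma_0$ consist of the $\lceil s_0/R\rceil$ members with the largest values of $w\|b_0-b\|$. By (8), $\sum_i\|b_0-a_i\|\le2R\sum_{\Gamma_0}w\|b_0-b\|$. The triangle inequality then gives

$$\sum_i\|x-a_i\|\le(1+4NR)\,m\|x-b_0\|+2R\sum_{\Gamma_0}w\|x-b\|.\tag{9}$$

Keep the families $\Gamma(u_1,R),\dots,\Gamma(u_\nu,R)$ and $\Gamma_0$, the point $b_0$ with weight $m$, and the guards with weight $1$. By (8) and (9), the weighted sum of $\chi(x-b)$ over these points lies between $\Sigma(x)/(5NR)$ and $(2N^2+N+1)\Sigma(x)$. It remains to apply (3) on $X$ and rescale the weights. $\square$

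We can now state the classification.

**Theorem 3.** *Let $C$ be a closed convex set containing the origin and let $\rho>1$.*

1. *If $\rho_C=\infty$, then $s_C(m,\rho)=m$.*
2. *If $\rho>\rho_C$ and $\nu_C=0$, then $s_C(m,\rho)$ is bounded in $m$.*
3. *If $\rho>\rho_C$ and $\nu_C\ge1$, then $s_C(m,\rho)=\Theta(\log m)$. The lower and upper limits of $s_C(m,\rho)\log\rho/\log m$ as $m\to\infty$ both tend to $\nu_C$ as $\rho\to\infty$.*

*If the origin is interior to $C$, or $C$ is bounded, or $C$ is semialgebraic, then the hypothesis $\rho>\rho_C$ may be replaced by $\rho_C<\infty$.*

*Proof.* Part 1 is Corollary 1. Part 3 follows from Theorem 2 with $G=\rho F_{A'}$, from Lemma 4, and from Lemma 5 with $R=\lfloor\rho/c\rfloor$.

For part 2 we bound the share of each facility in the objective, following the sensitivity method of [14]. Put $\Sigma(x)=\sum_i\|x-a_i\|$, $T_i=\sum_j\|a_i-a_j\|$ and $T=\sum_iT_i$. Then $m\|x-a_i\|\le\Sigma(x)+T_i$ and $T\le2m\Sigma(x)$. Hence $\|x-a_i\|\le(1/m+2T_i/T)\Sigma(x)$, where $T_i/T$ is read as $1/m$ if $T=0$. Since $\nu=0$, (3) gives a positive probability vector $\mu$, and a constant $S$ depending only on $C$, with

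$$\varphi(x-a_i)\le S\mu_iF_A(x)\qquad(x\in X).\tag{10}$$

Take $\psi$ of the form (1) with $\psi\le\varphi\le\kappa\psi$ and $\kappa<\rho$. Form groups from the lists of all vectors $p_v-p_{v'}$, cut according to $\mu$. For $x\in X$, the inequality $\langle p_v-p_{v'},x-a\rangle\ge0$ splits at most one block of its list. The split blocks have total mass at most $(N+1)^2\delta$. On every group outside them, the maximum in (1) is attained at a common index. Passing to the centroid therefore preserves the sum of the $\psi$-distances of that group. By (10),

$$F_{A'}(x)\ge\kappa^{-1}\big(1-(N+1)^2\delta S\big)F_A(x).$$

For small $\delta$ this is at least $F_A(x)/\rho$, which proves part 2.

We turn to the last assertion. If the origin is interior or $C$ is bounded, a finite index equals $1$ by Lemma 2. Let $C$ be semialgebraic with $\rho_C<\infty$. By Lemma 4 only the upper bounds need a proof, and we use the reduction of [7].

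The sets $\{(a,r):\varphi(x-a)>tr\}$, with parameters $(x,t)$, form a semialgebraic family, which has finite Vapnik–Chervonenkis dimension. Hence every finitely supported probability measure agrees within $\delta$, on all these sets, with one carried by boundedly many points of its support, the bound depending only on $C$ and $\delta$ (Matoušek [15], Chapter 5).

Let $\mu$ be a positive probability vector on a subfamily $I$. Apply this result to the points $(a_i,\mu_i)$ with masses $\mu_i$, and call the new masses $\mu_i'$. Integration over $t$ gives

$$\Big|\sum_{i\in I}\frac{\mu_i'}{\mu_i}\varphi(x-a_i)-\sum_{i\in I}\varphi(x-a_i)\Big|\le\delta\max_{i\in I}\frac{\varphi(x-a_i)}{\mu_i}\qquad(x\in X).$$

If $\nu=0$, use the whole family and (10). If $\nu\ge1$, take a polyhedral gauge $\psi\asymp\varphi$, use each of its layers with the uniform probability, and apply (6). In both cases the total error is at most a constant times $\delta F_A(x)$. We add the guards with weight $\delta$, take $\delta$ small and rescale. $\square$

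For general unit balls the hypothesis $\rho>\rho_C$ cannot be dropped.

*Example 2.* Let $1<\rho<\lambda$. Choose $\eta>0$ with $\lambda'=\lambda-4\eta>\rho$, and put $R=\lambda/\eta$. Enumerate the finite sets of positive integers as $S_1,S_2,\dots$. On $D=\mathbb R^5_+$ define

$$\varphi(x)=\max\{x_0,\ \lambda x_0-\eta\,\omega(x)\},\qquad\omega(x)=\inf_{j\ge1,\ i\in S_j}\big(R^{-i}x_1+R^ix_2+R^{-j}x_3+R^jx_4\big).$$

This is a supremum of linear functions on $D$, and $x_0\le\varphi\le\lambda x_0$. It is therefore a gauge with $\rho_C\le\lambda$ and $\nu_C=0$.

Let $a_i=-(0,R^i,R^{-i},0,0)$ for $1\le i\le m$, and let $z_j=(1,0,0,R^j,R^{-j})$. If $i\in S_j$, then $\varphi(z_j-a_i)\ge\lambda'$. A point $b=-(0,\xi,\xi',0,0)$ of $\operatorname{conv}A$ has $\xi\xi'\ge1$. Say that $i$ is close to $b$ if $R^{i-1}<\xi<R^{i+1}$, which holds for at most two indices. If no element of $S_j$ is close to $b$, then $\omega(z_j-b)\ge R$ and $\varphi(z_j-b)=1$.

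Consider a $\rho$-aggregation of size $s$. Taking $S_j=\emptyset$ in (4) shows that its total weight is at most $\rho m$. Taking for $S_j$ the indices $i\le m$ that are close to no aggregated point shows that this weight is at least $\lambda'(m-2s)$. Hence $s_C(m,\rho)\ge(1-\rho/\lambda')m/2$, although boundedly many points suffice for every factor above $\lambda$.

#### Sharp bounds for polyhedral gauges

For polyhedral gauges we can also determine the dependence on the error. The next lemma combines dyadic decompositions with a linear algebra argument of Beck–Fiala type, both familiar from discrepancy theory (see [15]). Its point is that the bound contains no logarithm and holds at all scales simultaneously. Let $h(z)=\max\{0,z_1,\dots,z_N\}$.

**Lemma 6.** *There is a constant $c_N$ with the following property. For every probability measure $\mu$ with finite support in $\mathbb R_+^N$ and every $\delta\in(0,1]$, there is a probability measure $\mu'$, carried by at most $c_N/\delta$ points of that support, such that*

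$$\Big|\int h(z-y)\,d(\mu-\mu')(y)\Big|\le c_N\,\delta\,h(z)\qquad\text{for all }z\in\mathbb R^N.$$

*Proof.* We prescribe $O(1/\delta)$ linear equations for $\mu'$ that are satisfied by $\mu$, one of them being the total mass. Carathéodory's theorem then gives a nonnegative solution with $O(1/\delta)$ atoms. Here the constants depend only on $N$. We use two devices.

(a) For a family of disjoint sets, $2/\theta$ equations ensure that $|\mu(S)-\mu'(S)|\le\theta$ for all its members. Complete the family to a partition of the support, and merge two parts as long as both have mass at most $\theta/2$. Fix the masses of the parts heavier than $\theta/2$. At most one part remains, and its mass is fixed by the total. Each original set is now a part or lies in a part of mass at most $\theta$.

(b) For a nested family, $4/\delta$ equations ensure an error of at most $\delta$. Consider the traces of its members on the support. For each integer $r\ge0$, fix the masses of the smallest and the largest trace with mass in $[r\delta,(r+1)\delta)$.

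For integers $\ell$ and $k\ge0$, let $y^{\ell,k}$ be the vector with coordinates $2^{\ell-k}\lfloor2^{k-\ell}\min\{y_v,2^\ell\}\rfloor$. For $k\ge1$ we have $y^{\ell,k}=y^{\ell,k-1}+2^{\ell-k}\beta$ with a digit vector $\beta\in\{0,1\}^N$, and

$$\beta_v=1\quad\Longrightarrow\quad2^{\ell-k}\le y_v<2^\ell.\tag{11}$$

Give all vectors an extra coordinate of index $0$, equal to zero. The numbers

$$\iota_{vw}(y)=2^k+2^{k-\ell}\big(y_v^{\ell,k-1}-y_w^{\ell,k-1}\big)$$

are integers in $[0,2^{k+1}]$.

A *cell of level $k\ge1$* is specified by $\ell$, a digit vector $\beta$, an index $v$ with $\beta_v=1$, and, for each $w\in\{0,\dots,N\}\setminus\{v\}$, a dyadic interval of length $1,2,\dots$ or $2^{k+1}$. It consists of the points $y$ with that digit vector whose numbers $\iota_{vw}(y)$ lie in those intervals. By (11), cells that share $k$, $v$, the $N$ lengths and the residue of $\ell$ modulo $k$ are disjoint. So the cells of level $k$ fall into at most $Nk(k+2)^N$ families of disjoint sets.

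Apply (a) to each of these families with $\theta=\delta2^{k/2}$. For each nonempty $V\subseteq\{1,\dots,N\}$, apply (b) to the sets $\{y:\min_{v\in V}y_v<2^\ell\}$, $\ell\in\mathbb Z$. The number of equations is at most

$$1+\frac{2^{N+2}}\delta+\frac2\delta\sum_{k\ge1}Nk(k+2)^N2^{-k/2}=O(1/\delta).$$

Now fix $z$. If $h(z)=0$, the integrand vanishes. Otherwise choose $\ell$ with $2^{\ell-1}<h(z)\le2^\ell$. Truncating the coordinates of $y$ at $2^\ell$ does not change $h(z-y)$, so $h(z-y^{\ell,k})\to h(z-y)$ as $k\to\infty$. The first term of this sequence is

$$h(z-y^{\ell,0})=\int_0^{2^\ell}\mathbf 1\Big[\min_{v:\,z_v>t}y_v<2^\ell\Big]\,dt,$$

and by (b) its error is at most $2^\ell\delta$.

Differentiating $h$ along the segment from $z-y^{\ell,k-1}$ to $z-y^{\ell,k}$, we get

$$h(z-y^{\ell,k-1})-h(z-y^{\ell,k})=\int_0^{2^{\ell-k}}\mathbf 1[y\in S_k(t)]\,dt.$$

Here $y\in S_k(t)$ means that the first index $v\in\{0,\dots,N\}$ at which $z-y^{\ell,k-1}-t\beta$ is largest has $\beta_v=1$. For given $\beta$ and $v$, this condition is an upper bound on each $\iota_{vw}(y)$. An initial segment of $\{0,\dots,2^{k+1}\}$ is a disjoint union of at most $k+2$ dyadic intervals. Thus $S_k(t)$ is a disjoint union of at most $N2^N(k+2)^N$ cells of level $k$. The total error is at most

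$$2^\ell\delta\Big(1+\sum_{k\ge1}N2^N(k+2)^N2^{-k/2}\Big)=O\big(\delta\,h(z)\big).\qquad\square$$

**Theorem 4.** *Let $C$ be a polyhedron containing the origin with $\nu_C\ge1$. Then, uniformly for $m\ge1$ and $0<\varepsilon\le1$,*

$$s_C(m,1+\varepsilon)\asymp\frac{\log(1+\varepsilon m)}{\varepsilon}.$$

*Proof.* For $m\ge\nu$, Lemma 4 and concavity of the logarithm give

$$s_C(m,1+\varepsilon)\ge\frac\nu\varepsilon\log\Big(1+\frac{\varepsilon m}{4\nu}\Big)\ge\frac{\log(1+\varepsilon m)}{4\varepsilon}.$$

For $m<\nu$ the bound $s_C\ge1$ suffices.

If $\varepsilon m\le1$, the upper bound follows from $s_C\le m$. Otherwise write $\varphi$ in the form (1) and take its layers. For a nonempty layer $A_j$ put

$$\alpha_v=\min_{a\in A_j}\langle p_v,a\rangle,\qquad y_v(a)=\langle p_v,a\rangle-\alpha_v,\qquad z_v=\langle p_v,x\rangle-\alpha_v.$$

For $x\in X$ we have $h(z-y(a))=\varphi(x-a)$ and $h(z)=\max_{a\in A_j}\varphi(x-a)$. Apply Lemma 6 to the image of the uniform probability on $A_j$. Represent each atom of $\mu'$ by a facility of $A_j$, with weight $|A_j|$ times its mass. Do this for all layers and add the guards with weight $\delta$.

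By (6), the error on $X$ is at most $(4Nc_N+1)\delta F_A(x)$. Choose $\delta$ so that this equals $\varepsilon F_A(x)/3$. Rescaling the weights gives a $(1+\varepsilon)$-aggregation. Apart from the guards, its size is at most

$$\sum_{0\le j\le\log_2m}\min\{N2^{j+1},\,c_N/\delta\}\asymp\varepsilon^{-1}\log(1+\varepsilon m).\qquad\square$$

### 4.2 The minimax problem

For the minimax problem the logarithmic class disappears, and the polyhedral index is the exact threshold for every unit ball.

**Corollary 2.** *Let $C$ be a closed convex set containing the origin.*

1. *If $1\le\rho<\rho_C$, then $s_C^\infty(m,\rho)=m$ for all $m$.*
2. *If $\rho>\rho_C$, then $s_C^\infty(m,\rho)$ is bounded in $m$.*

*Proof.* For part 1 assume $m\ge2$, and take a $\rho$-separated family from Theorem 1. If $B\subseteq\operatorname{conv}A$ has fewer than $m$ points, some index $i$ satisfies (5) for all $b\in B$. Then $\rho H_B(x_i)<H_A(x_i)$.

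For part 2 take $\psi$ of the form (1) with $\psi\le\varphi\le\rho\psi$. Let $B$ consist of the guards and the first facility of each list. At every point, the largest $\psi$-distance is the same for $A$ and for $B$. Hence $H_B\le H_A\le\rho H_B$. $\square$

By Example 1, every number in $[1,\infty]$ is the threshold of some unit ball in $\mathbb R^3$.

## 5 Concluding remarks

In [11] polyhedral gauges are the case that can be solved by linear programming. Our results show that, within the whole model, the gauges comparable to polyhedral ones are the only ones that permit aggregation in the worst case. The upper bounds for the Weber and minimax problems extend to facilities with finitely many fixed gauges of finite index, by treating each class separately.

Some cases are not covered. We have not determined the growth of $s_C(m,\rho)$ for each non-semialgebraic ball with $1<\rho\le\rho_C<\infty$, nor that of $s_C^\infty(m,\rho)$ at $\rho=\rho_C$. Except for the counting statement in Corollary 1, the lower bounds assume that the aggregated points lie in the convex hull of the facilities.
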